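\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}

\title{A Short Convergence Proof for\\ Hierarchical Counterfactual Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual Regret Minimization (CFR) solves Imperfect Information Games (IIGs) by running a separate learner at each information set. Chen, Wu, Wang and Aggarwal extended it to strategies that choose first an option and then an action, and proved convergence at rate $T^{-1/2}$. We give a self-contained proof of their theorem that follows one random play of the game. It needs no tree of information sets, no subtree regrets and no sequence form. It also improves the factor $\sqrt{|Z|}+|Z|\sqrt{|A|}$ in their bound to $\sqrt{|Z|}+\sqrt{|A|}$, where $|Z|$ counts options and $|A|$ counts actions. The two tools, a telescoping sum and a quadratic potential, are classical. The simplification comes from applying both to the same local averaging identity. We also give short proofs of the accompanying theorems on outcome sampling.

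\medskip\noindent
\textbf{Keywords:} counterfactual regret minimization, options, regret matching, variance reduction
\end{abstract}

\section{Introduction}

Imperfect Information Games (IIGs) describe sequential interactions in which a player sees only part of the state. A standard way to solve them is Counterfactual Regret Minimization (CFR) \cite{zinkevich}. In long games it is natural to organize a strategy into reusable skills, or options \cite{sutton}. Hierarchical CFR (HCFR), due to Chen et al.\ \cite{chen}, does so with one regret table for choosing an option and another for acting within it. Their main guarantee, Theorem 3 of \cite{chen}, bounds the average overall regret of player $i$ after $T$ iterations:
\begin{equation}\label{eq:source}
R^T_{full,i}\le \Delta_{u,i}\,|\cI_i|\,\bigl(\sqrt{|Z_i|}+|Z_i|\sqrt{|A_i|}\bigr)\big/\sqrt T .
\end{equation}
Here $\Delta_{u,i}$ is the player's largest payoff minus the smallest, $|\cI_i|$ is the number of the player's information sets, and $|Z_i|$ and $|A_i|$ are the largest numbers of options and actions at any of them.

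Proofs of such bounds usually arrange the information sets into a tree and relate counterfactual values at parents to those at children. We avoid this by letting player $i$ use the best pure strategy in hindsight. The counterfactual weights that matter then become actual probabilities, and the overall regret can be read off a single random play.

Our contributions are the following. \textbf{(1)} We prove \eqref{eq:source}, together with the regret decomposition in Theorem 2 of \cite{chen}, from the definitions and without quoting any lemma. \textbf{(2)} The same argument removes the factor $|Z_i|$ in front of $\sqrt{|A_i|}$. One further inequality shows that privately observed options need not inflate the number of information sets in the bound. \textbf{(3)} We obtain the sampling results, Theorems 4 and 5 of \cite{chen}, from one conditional expectation.

\section{Background}

\subsection{Counterfactual Regret Minimization}

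An IIG is a finite tree of histories $h$. We write $h\sqsubseteq h'$ when $h$ is a prefix of $h'$. A terminal history $h'$, also called a \emph{play}, pays $u_i(h')$ to player $i$. Every other history belongs to a player or to chance. Those of player $i$ are partitioned into information sets $I\in\cI_i$, and a strategy $\sigma_i$ assigns to each $I$ a distribution over its actions $A(I)$.

For a profile $\sigma$, let $u_i(\sigma)$ be the expected payoff. The index $-i$ stands for everyone except $i$, including chance. The average overall regret of a sequence $\sigma^1,\dots,\sigma^T$ is
\begin{equation}\label{eq:full}
R^T_{full,i}=\frac1T\max_{\sigma_i'}\sum_{t=1}^T\bigl[u_i(\sigma_i',\sigma^t_{-i})-u_i(\sigma^t)\bigr].
\end{equation}
CFR drives this quantity down by regret matching \cite{hart} at each information set. The motivation is Theorem 2 of \cite{zinkevich}: in a two-player zero-sum game with perfect recall, regrets below $\epsilon$ for both players make the reach-weighted average profile a $2\epsilon$-Nash equilibrium. Our proofs do not use this fact.

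\subsection{The Option Framework}

In the model of \cite{chen}, a turn has two stages. The player draws an option $z\in Z(I)$ from a high-level strategy $\sigma_i^H(\cdot|I)$, and then an action $a\in A(I)$ from a low-level strategy $\sigma_i^L(\cdot|I,z)$. Chance has a single dummy option. Histories record both stages. From now on $\cI_i$ and Eq.~\eqref{eq:full} refer to this extended game.

As in Appendix A of \cite{chen}, we assume \emph{perfect recall}: all histories in $I\in\cI_i$ share the same sequence of earlier information sets, options and actions of player $i$. The one-step option model also limits how a strategy depends on past options. We do not need that restriction, and imposing it on $\sigma_i'$ can only decrease \eqref{eq:full}.

\section{Related Works}\label{sec:related}

The original analysis of CFR \cite{zinkevich} defines a regret for the subtree below each information set and bounds it by induction. Chen et al.\ \cite{chen} carry out this induction with two levels. Farina et al.\ gave more modular proofs through laminar regret decomposition \cite{laminar} and regret circuits \cite{circuits}. The decomposition is also known as an exact identity. Zhou et al.\ \cite{lazy} use that form to sharpen the CFR bound (see also Burch \cite{burch}), and Bai et al.\ \cite[Lemma E.1]{bai} decompose the regret layer by layer. Recently, Li and Huang \cite[proof of Lemma 1]{li} verify the identity over the information-set tree by telescoping for pure strategies. Theirs is the shortest treatment of the decomposition that we know.

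Our telescoping sum runs over histories instead. It is the performance difference lemma of Kakade and Langford \cite{kakade}. Tian et al.\ \cite[Lemmas 1 and 2]{tian} state the game-tree version, note its resemblance to counterfactual regret, and use it for cooperative policy search. Our other tool is the quadratic potential of Blackwell \cite{blackwell} and of Hart and Mas-Colell \cite{hart}. \textbf{Neither tool is new, and neither is the exact decomposition for ordinary CFR. Our contribution is a complete proof of the hierarchical theorem that needs only these two tools.}

Sampling was introduced into CFR in general form by Lanctot et al.\ \cite{lanctot}, and baselines by Schmid et al.\ \cite{schmid} and Davis et al.\ \cite{davis}. The two backward inductions in our Appendix~\ref{app:mc} follow the latter works, in particular Lemma 7 of \cite{schmid}. Conditioning on the visited history already occurs in the proof of Theorem 5 of \cite{chen}.

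\section{Methodology}

\textbf{First,} we put both levels into one notation. \textbf{Second,} we state the convergence theorem and a refinement. \textbf{Finally,} we turn to sampling. Throughout, player $i$ is fixed and the other players may use arbitrary strategies at each iteration.

\subsection{Preliminaries}

A \emph{node} $x$ is either a history $h$ or a history followed by an option, $hz$. A \emph{move} $e$ is an option in the first case and an action in the second. It leads to the node $xe$ and has probability $\sigma^t(e|x)$ at iteration $t$. Let $\pi^t_{-i}(x)$ be the product of these probabilities over the moves made by $-i$ on the way to $x$.

A \emph{decision point} $J$ of player $i$ is either an information set $I$, with move set $C(I)=Z(I)$, or a set $Iz=\{hz:h\in I\}$, with move set $C(Iz)=A(I)$. A hierarchical strategy is exactly a distribution $\sigma(\cdot|J)$ on $C(J)$ for each $J$. By perfect recall, all nodes of $J$ share the same list of earlier decision points and moves of player $i$. We call it the \emph{record} of $J$. No play visits $J$ twice, since the second visit would have a longer record.

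Let $v^t(x)$ be the expected payoff of player $i$ when play continues from $x$ under $\sigma^t$. It equals $u_i(\sigma^t)$ at the root and $u_i(h')$ at a play $h'$. Any two of its values differ by at most $\Delta_{u,i}$. At every nonterminal node it satisfies the averaging identity
\begin{equation}\label{eq:mean}
\sum_e\sigma^t(e|x)\,\bigl[v^t(xe)-v^t(x)\bigr]=0 .
\end{equation}

\subsection{Hierarchical CFR}

The immediate and average counterfactual regrets are
\begin{equation}\label{eq:regret}
r^t(J,e)=\sum_{x\in J}\pi^t_{-i}(x)\bigl[v^t(xe)-v^t(x)\bigr],
\qquad
R^T(e|J)=\frac1T\sum_{t=1}^T r^t(J,e).
\end{equation}
Thus $R^T(z|I)$ and $R^T(a|Iz)$ are the regrets $R_i^{T,H}(z|I)$ and $R_i^{T,L}(a|I,z)$ of \cite{chen}. Indeed, the counterfactual value used there is $\sum_{x\in J}\pi^t_{-i}(x)v^t(x)$, and forcing the move $e$ at $J$ replaces each $v^t(x)$ by $v^t(xe)$.

Write $y_+=\max(y,0)$, applied entrywise to vectors, and $R^T_+(J)=\max_e R^T(e|J)_+$. HCFR updates every decision point by regret matching:
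\begin{equation}\label{eq:rm}
\sigma^{t+1}(e|J)=\frac{R^t(e|J)_+}{\sum_{e'}R^t(e'|J)_+}\qquad\text{if the denominator is positive.}
\end{equation}
Otherwise \cite{chen} prescribes the uniform distribution. We allow any distribution in that case, and any initial strategy.

\begin{theorem}\label{thm:main}
\textup{(a)} For every sequence of profiles,
\[
R^T_{full,i}\le\sum_{I\in\cI_i}\Bigl[R^T_+(I)+\max_{z\in Z(I)}R^T_+(Iz)\Bigr].
\]
\textup{(b)} If player $i$ follows Eq.~\eqref{eq:rm}, then
\[
R^T_{full,i}\le\Delta_{u,i}\,|\cI_i|\,\bigl(\sqrt{|Z_i|}+\sqrt{|A_i|}\bigr)\big/\sqrt T .
\]
\end{theorem}

Part (a) implies Theorem 2 of \cite{chen}, which has a sum over $z$ in place of the maximum. Part (b) implies their Theorem 3, our Eq.~\eqref{eq:source}, because $|Z_i|\ge1$. The proof is in Appendix~\ref{app:main}. It uses Eq.~\eqref{eq:mean} twice. At the nodes of $-i$, the identity removes their terms from a telescoping sum. At the nodes of $i$, it removes the cross term from a square.

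Only the information sets that one pure strategy can reach enter the proof, and this gives more. Let $M_i$ be the largest number of sets in $\cI_i$ whose records agree with a single pure strategy. Let $D_i$ be the largest number of turns of player $i$ in a play. Both are at most $|\cI_i|$.

\begin{prop}\label{prop:sharp}
In Theorem~\ref{thm:main}\textup{(b)}, $|\cI_i|$ may be replaced by $\sqrt{D_iM_i}$. Suppose further that the game without options has perfect recall, with information sets $\cI_i^0$, and that each $I\in\cI_i$ is specified by a member of $\cI_i^0$ together with player $i$'s own earlier options. Then $M_i\le|\cI_i^0|$.
\end{prop}

The first assertion is the hierarchical form of the bound of Zhou et al.\ \cite{lazy}. The second matters in deep games. When all options are always available, a member of $\cI_i^0$ preceded by $k$ turns of player $i$ has $|Z_i|^k$ copies in $\cI_i$, and Eq.~\eqref{eq:source} counts all of them. See Appendix~\ref{app:sharp} for the proof.

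\subsection{Low-Variance Monte Carlo Sampling Extension}

Fix an iteration and drop the index $t$. Draw a play $h'$ from a sampling profile $q$, and let $\pi^q(x)$ be the probability that it visits $x$. The estimators divide by $q$, so we take $q(e|x)>0$. Moves of $-i$ with probability zero under both $q$ and $\sigma$ can be deleted beforehand, since they are never sampled and carry no weight.

Given a baseline $b(x,e)$, set $\hat v(h')=u_i(h')$ and work backward along the play:
\begin{equation}\label{eq:vhat}
\hat v(x,e)=b(x,e)+\frac{\delta(xe\sqsubseteq h')}{q(e|x)}\bigl[\hat v(xe)-b(x,e)\bigr],
\qquad
\hat v(x)=\sum_e\sigma(e|x)\,\hat v(x,e).
\end{equation}
Here $\delta$ is the indicator, so $\hat v(x,e)=b(x,e)$ for a move that was not taken. The sampled regret is
\begin{equation}\label{eq:rhat}
\hat r_b(J,e)=\sum_{x\in J,\ x\sqsubseteq h'}\frac{\pi_{-i}(x)}{\pi^q(x)}\bigl[\hat v(x,e)-\hat v(x)\bigr].
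\end{equation}
For $J=I$ and $J=Iz$ these are the high-level and low-level estimators of \cite{chen}. We have made explicit the convention, used in their proofs and pseudo code, that unvisited nodes contribute zero.

\begin{theorem}\label{thm:mc}
Let $b$ be any baseline and let $b^*(x,e)=v(xe)$.

\textup{(a)} $\E\,\hat r_b(J,e)=r(J,e)$ for all $J$ and $e\in C(J)$.

\textup{(b)} With the baseline $b^*$, $\Var[\hat v(x,e)\mid x\sqsubseteq h']=0$ for every nonterminal $x$ and move $e$. Moreover, $\Var\hat r_{b^*}(J,e)\le\Var\hat r_b(J,e)$ for all $J$ and $e\in C(J)$.
\end{theorem}

These are Theorems 4 and 5 of \cite{chen}. Appendix~\ref{app:mc} shows that $\hat r_{b^*}$ is the conditional expectation of $\hat r_b$ given the node at which the play meets $J$. Unbiasedness and minimal variance both follow.

\section{Comparison with Existing Proofs}

Table~\ref{tab:compare} lists how each proof passes from local regrets to the overall regret. To obtain a rate, each also needs a local bound such as that of regret matching. That bound is quoted in \cite{chen} and proved here.

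\begin{table}[ht]
\centering\small
\caption{Routes from local regrets to the overall regret}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Proof & Structure used & Main step\\
\midrule
\cite{zinkevich,chen,laminar} & tree of information sets & induction on subtree regrets\\
\cite{circuits} & sequence-form polytope & composition rules for products and hulls\\
\cite{bai} & layers of information sets & performance decomposition by layer\\
\cite{li} & tree of information sets & telescoping of counterfactual values\\
This paper & one random play & telescoping of expected payoffs\\
\bottomrule
\end{tabular}
\end{table}

Relative to \cite{chen}, Appendix~\ref{app:main} replaces their Lemmas 1--3, and Appendix~\ref{app:mc} replaces their Lemmas 4--12. Relative to the shortest proofs for ordinary CFR the saving is smaller, and consists of two steps. \textbf{(1)} Written out in full, a telescoping over information sets requires their tree and a recursion that expresses a counterfactual value through terminal payoffs and the values of successor sets (see, e.g., \cite[Appendix C]{morrill}). Along a play, consecutive terms cancel with no preparation. \textbf{(2)} The local bound requires $\sum_{x\in J}\pi^t_{-i}(x)\le1$, which is a further consequence of perfect recall. In our proof this sum is already the probability of an event.

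\section{Conclusion}

The convergence of HCFR follows from the fact that the value of a node is the average of the values of its children. Along a play of the best pure strategy, this fact writes the overall regret as a sum of at most $2|\cI_i|$ entries of the regret tables. It also keeps each entry of order $T^{-1/2}$ or below. A pure strategy takes only one option at each information set, so the costs of the two levels add.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

No play visits a decision point twice, so the sum in Eq.~\eqref{eq:full} is affine in each $\sigma_i'(\cdot|J)$ separately. It is therefore maximized by a pure strategy $s$, which selects a move $s(J)$ at each $J$. Let $S$ be the set of decision points whose records agree with $s$. This set does not depend on $t$, and it consists of at most $|\cI_i|$ pairs $I,\ Is(I)$.

\medskip\noindent\textbf{Part (a).}
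Draw a play from $(s,\sigma^t_{-i})$. It visits a node $x\in J$ with probability $\pi^t_{-i}(x)$ if $J\in S$, and with probability zero otherwise. The increments of $v^t$ along the play add up to the final payoff minus $u_i(\sigma^t)$. Take expectations. Each node of $-i$ contributes zero by Eq.~\eqref{eq:mean}, which leaves
\[
u_i(s,\sigma^t_{-i})-u_i(\sigma^t)
=\sum_{J\in S}\sum_{x\in J}\pi^t_{-i}(x)\bigl[v^t(xs(J))-v^t(x)\bigr]
=\sum_{J\in S}r^t(J,s(J)).
\]
Averaging over $t$ gives
\begin{equation}\label{eq:exact}
R^T_{full,i}=\sum_{J\in S}R^T(s(J)|J),
\end{equation}
and (a) follows from the description of $S$.

\medskip\noindent\textbf{Part (b).}
Fix $J\in S$, and write $r^t$ for the vector $r^t(J,\cdot)$. The sum $p^t(J)=\sum_{x\in J}\pi^t_{-i}(x)$ is the probability that the play above visits $J$. Hence every entry of $r^t$ has absolute value at most $\Delta_{u,i}\,p^t(J)\le\Delta_{u,i}$.

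Put $Q^t=r^1+\dots+r^t$ and $Q^0=0$. By Eq.~\eqref{eq:rm}, $Q^{t-1}_+$ is a multiple, possibly zero, of $\sigma^t(\cdot|J)$. By Eq.~\eqref{eq:mean} it is therefore orthogonal to $r^t$. Since $Q^t_+\le|Q^{t-1}_++r^t|$ entrywise, the Euclidean norms satisfy
\[
\|Q^t_+\|^2\le\|Q^{t-1}_++r^t\|^2=\|Q^{t-1}_+\|^2+\|r^t\|^2 .
\]
Summing over $t$, we get
\begin{equation}\label{eq:local}
T\,R^T(s(J)|J)\le\|Q^T_+\|
\le\Delta_{u,i}\Bigl(|C(J)|\sum_{t=1}^T p^t(J)^2\Bigr)^{1/2}
\le\Delta_{u,i}\sqrt{|C(J)|\,T}.
\end{equation}
Each pair $I,\ Is(I)$ thus contributes at most $\Delta_{u,i}(\sqrt{|Z_i|}+\sqrt{|A_i|})/\sqrt T$ to Eq.~\eqref{eq:exact}. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Keep the notation of Appendix~\ref{app:main}, and let $S'=S\cap\cI_i$, so that $|S'|\le M_i$. For $I\in S'$ we have $p^t(Is(I))=p^t(I)\le1$. The sum $\sum_{I\in S'}p^t(I)$ is the expected number of turns of player $i$, so it is at most $D_i$. By the Cauchy--Schwarz inequality,
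\[
\sum_{I\in S'}\Bigl(\sum_t p^t(I)^2\Bigr)^{1/2}
\le\Bigl(|S'|\sum_t\sum_{I\in S'}p^t(I)\Bigr)^{1/2}
\le\sqrt{M_iD_iT}.
\]
The first assertion follows from Eq.~\eqref{eq:exact} and the first two inequalities of Eq.~\eqref{eq:local}.

For the second, a set $I^0\in\cI_i^0$ determines the earlier information sets $I^0_1,\dots,I^0_k$ of player $i$ in the game without options. If $(I^0,z_1,\dots,z_k)$ has a record that agrees with a pure strategy $s$, then $z_j=s(I^0_j,z_1,\dots,z_{j-1})$ for $j=1,\dots,k$. These equations determine $z_1,\dots,z_k$. So at most one copy of $I^0$ agrees with $s$. \qed

\section{Proof of Theorem \ref{thm:mc}}\label{app:mc}

Write $\E_x$ for expectation conditional on $x\sqsubseteq h'$. For every baseline,
\begin{equation}\label{eq:cond}
\E_x\,\hat v(x,e)=v(xe),\qquad \E_x\,\hat v(x)=v(x).
\end{equation}
The second equality holds at terminal nodes. Suppose it holds at the children of $x$. Given that the play visits $x$, it takes $e$ with probability $q(e|x)$. Then Eq.~\eqref{eq:vhat} gives $\E_x\hat v(x,e)=\E_{xe}\hat v(xe)=v(xe)$. Averaging over $e$ with Eq.~\eqref{eq:mean} completes the induction.

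With the baseline $b^*$, Eq.~\eqref{eq:cond} holds on every play through $x$, without expectations. Indeed, $\hat v=v$ at the end of the play. If $\hat v=v$ at the node following $x$, the correction term in Eq.~\eqref{eq:vhat} vanishes. So $\hat v(x,e)=v(xe)$ for all $e$, and $\hat v(x)=v(x)$. This proves the first claim of (b).

Now let $X$ be the node of $J$ that the play visits, with $X=\bot$ if there is none. By Eq.~\eqref{eq:rhat} and the two preceding paragraphs,
\[
\E\bigl[\hat r_b(J,e)\mid X\bigr]=\hat r_{b^*}(J,e)=
\begin{cases}
\dfrac{\pi_{-i}(X)}{\pi^q(X)}\bigl[v(Xe)-v(X)\bigr], & X\in J,\\[2mm]
0, & X=\bot .
\end{cases}
\]
Since $X=x$ with probability $\pi^q(x)$, the right side has mean $r(J,e)$, which proves (a). Conditional expectation does not increase variance, which proves the rest of (b). \qed

\end{document}
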